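# A Short Correctness Proof for Rewriting Automata into Single Occurrence Regular Expressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the algorithm REWRITE of Bex, Neven, Schwentick and Tuyls, which applies four graph rewrite rules to a single occurrence automaton (SOA). Their main theorem states that it finds an equivalent single occurrence regular expression (SORE) whenever one exists, and reports failure otherwise, in time $O(n^4)$. Read literally, two of the rules go wrong on automata with at most two symbols. We make small amendments to these two rules and discard useless states. We then prove the theorem for the resulting algorithm, for every SOA and every order of rule applications. The proof rests on one invariant: the current graph, with its nodes read as symbols, is itself described by a SORE. It needs no normal form, no analysis of overlapping rules and no decomposition into strongly connected components.

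## 1. INTRODUCTION

### 1.1 Motivation

A schema for a collection of XML documents can be inferred by learning an automaton for each element name and converting it to a regular expression. In general the conversion causes an exponential blow-up [8]. In practice, however, almost all content models mention each element name at most once [1]. Such expressions, for instance $((b?(a+c))^+d)^+e$, are called SOREs. Bex, Neven, Schwentick and Tuyls [1] recover them with the algorithm REWRITE, which is the core of their inference system iDTD.

### 1.2 Problem setting

Theorem 1 of [1] asserts that REWRITE is sound, that it is complete, and that it runs in time $O(n^4)$ on an SOA with $n$ states. Completeness is the difficult part. The algorithm applies its rules in arbitrary order and never backtracks, so one must show that no choice leads to a dead end.

The rules as printed in [1] do not satisfy the theorem. For instance, they get stuck on the automaton for $a^++b$, and they can turn the automaton for $a^*$ into one that accepts nothing. Section 5 amends two rules and gives a counterexample for each amendment. Our result concerns the amended algorithm. The class of inputs, the freedom of order, the conclusion and the time bound are those of [1].

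### 1.3 Approach

During a run, nodes carry larger and larger expressions. We ignore these and regard each node as a single symbol. We call the graph *good* if its paths, with the shortcuts and repetitions that the labels permit, form a language defined by a SORE. Completeness follows from two observations.

1. **A good graph is final or can be rewritten.** An innermost binary operator of its SORE points to an applicable rule.
2. **Rewriting keeps a graph good.** Merging nodes amounts to keeping one of them and substituting $\emptyset$ or $\varepsilon$ for the others. Such substitutions preserve SOREs.

The second observation has one exception: the node we keep may be repeatable while the merged node is not. This happens for $a^++b^+$, and Proposition 2 takes care of it.

The SORE witnessing goodness may change at every step and need not resemble the output. This is why we never have to compare two runs.

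### 1.4 Outline and Contributions

After reviewing earlier work in Section 2 and fixing notation in Section 3, we present the following.

1. We prove two elementary facts about SOREs. (Section 4)
2. We state the amended rules and prove that they are sound, complete in any order, and executable in time $O(n^4)$. The proof uses no result of [1] or of the other papers cited. (Section 5)

## 2. RELATED WORK

**Rewriting SOAs.** The algorithm, the $\varepsilon$-closure and the theorem come from [1]. The completeness argument sketched there has two parts. It normalizes a target SORE and unfolds it backwards to obtain one successful run. It then examines how the rules interfere, in order to cover all runs. The journal version [2] works with a revised rule system, RWR. Our invariant replaces both parts of the argument in [1].

**Descriptive SOREs.** Freydenberger and Kötzing [9] give a different, recursive algorithm that treats cycles and acyclic parts separately. It computes a minimal SORE generalization of its input, and hence an equivalent SORE when there is one. This solves a more general problem, but does not address runs of REWRITE. We did not have the full texts of [2] and [9] at hand, so our remarks on them concern only their general approach.

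**Glushkov graphs.** Caron and Ziadi [6] characterize the graphs of Glushkov automata by recursive conditions on strongly connected components, together with three reduction rules for acyclic graphs. Caron and Flouret [5] correct the rule for optionality and prove confluence in a weighted setting. Gulan [10] studies a related class of series-parallel graphs with loops.

**Borrowed ideas.** Proposition 1 is a standard property of the position automaton [3, 11], which we reprove. Deleting iteration operators, as in Proposition 2, recalls Brüggemann-Klein's star normal form [4]. The overall plan is the familiar one for cographs [7]: the class is closed under deleting vertices, and two sibling leaves of a decomposition tree give a reducible pair.

## 3. DEFINITIONS

**Regular expressions** are built from symbols by $rs$, $r+s$, $r?$ and $r^+$. We treat $r^*$ as short for $(r^+)?$. As in [1], $\varepsilon$ and $\emptyset$ are not basic expressions. A **SORE** is an expression in which no symbol occurs twice. By $\mathrm{first}(r)$ and $\mathrm{last}(r)$ we denote the sets of symbols that begin and end words of $L(r)$. A **2-gram** of a word is a factor of length two.

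A **generalized finite automaton (GFA)** $G$ is a directed graph with edge set $E$, a source $s_{\rm in}$ without incoming edges, and a sink $s_{\rm out}$ without outgoing edges. Every other node is **inner** and is labeled by a regular expression. Paths may repeat nodes. The language $L(G)$ is the union, over all paths from source to sink, of the concatenation of the languages of the labels along the path.

An **SOA** is a GFA whose labels are distinct symbols. A GFA is **trim** if every inner node lies on a path from source to sink. It is **final** if it has exactly one inner node $r$ and its edges are exactly $(s_{\rm in},r)$ and $(r,s_{\rm out})$.

An inner node is **nullable** if its label accepts $\varepsilon$. It is **iterated** if its label has the form $s^+$ or $(s^+)?$. An **$\varepsilon$-path** is a path with at least one edge whose intermediate nodes are all nullable. We write $u\Rightarrow v$ if there is an $\varepsilon$-path from $u$ to $v$, or if $u=v$ is iterated. These pairs form the edge set $E^*$ of the **closure** $G^*$, which has the same nodes and labels as $G$. We put $\mathrm{Pred}(r)=\{u: u\Rightarrow r\}$ and $\mathrm{Succ}(r)=\{v: r\Rightarrow v\}$.

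Call a node $m$ **skippable** if $u\Rightarrow m\Rightarrow v$ always implies $u\Rightarrow v$. Then $E^*$ is the least relation that contains $E$ and the loops at iterated nodes and makes all nullable nodes skippable. Adding these edges does not change the language, so $L(G^*)=L(G)$.

The **node language** of $G$ uses the inner nodes as symbols:
$$K(G)=\{v_1\cdots v_k : k\ge 0,\ s_{\rm in}\Rightarrow v_1\Rightarrow\cdots\Rightarrow v_k\Rightarrow s_{\rm out}\}.$$
We call $G$ **good** if it is trim and $K(G)$ is defined by a SORE. For an SOA $A$, we have $K(A)=L(A)$ once nodes are named by their labels.

The **skeleton** $\hat G$ is obtained by relabeling each inner node $v$ with $v$, $v?$, $v^+$ or $(v^+)?$, so that the same nodes are nullable and the same nodes are iterated as in $G$. It has the same closure edges as $G$. A path in the closure remains a path when a nullable node is omitted or an iterated node is repeated. Hence
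$$L(\hat G)=K(G).\tag{1}$$

## 4. SUBEXPRESSIONS AND LOOPS

For a SORE $e$, write $u\to v$ if $uv$ is a 2-gram of $s_{\rm in}\,w\,s_{\rm out}$ for some $w\in L(e)$. If $G$ is trim and $L(e)=K(G)$, then the symbols of $e$ are the inner nodes of $G$, and $\to$ coincides with $\Rightarrow$.

**PROPOSITION 1.** *Let $f$ be a subexpression of a SORE $e$, and let $F$ be the set of its symbols.*

*(a) There are nonempty sets $P$ and $S$, disjoint from $F$, such that the pairs $u\to v$ entering $F$ are exactly $P\times\mathrm{first}(f)$ and those leaving $F$ are exactly $\mathrm{last}(f)\times S$.*

*(b) The pairs $u\to v$ within $F$ are the 2-grams of words of $L(f)$, possibly together with all of $\mathrm{last}(f)\times\mathrm{first}(f)$.*

PROOF. Let $c$ be $e$ with $f$ replaced by a fresh symbol $t$. The words of $L(e)$ arise from those of $L(c)$ by replacing each $t$, independently, with a word of $L(f)$. No symbol of $F$ occurs in $c$. So (a) holds with $P=\{u\ne t:u\to t\}$ and $S=\{v\ne t:t\to v\}$, both computed in $c$. Likewise (b) holds, where the additional pairs are contributed precisely when $t\to t$ in $c$. □

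Forbidding a repetition can lead out of the class of SOREs: the words of $(a+b)^+$ without the factor $aa$ are an example. The next proposition gives a condition under which it does not.

**PROPOSITION 2.** *Let $x\neq y$ be symbols of a SORE $e$. Suppose that $y\not\to x$, and that $x\to s$ implies $y\to s$ for all $s\notin\{x,y\}$. Then the words of $L(e)$ without the factor $xx$ form a language defined by a SORE.*

PROOF. Obtain $e_0$ from $e$ by deleting every operator $^+$ whose operand contains no symbol other than $x$. Then $L(e_0)\subseteq L(e)$, and $L(e_0)$ contains every word of $L(e)$ without $xx$. It remains to show that $e_0$ does not produce $xx$.

Suppose it does. As $x$ occurs only once, a smallest subexpression producing $xx$ is an iteration $f^+$ with $x\in\mathrm{first}(f)\cap\mathrm{last}(f)$. Its symbol set $F$ is not $\{x\}$, since this iteration was not deleted. Deleting operators $^+$ changes no first or last set, so $e$ has an iterated subexpression with the same properties. We apply Proposition 1 to it.

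- *Case $y\in F$.* As $x$ is a last symbol, $x\to s$ for some $s\notin F$. Then $y\to s$, so $y$ is a last symbol too. The iteration now gives $y\to x$.
- *Case $y\notin F$.* The iteration produces a word in which $x$ comes before another symbol, so $x\to s$ for some $s\in F\setminus\{x\}$. Then $y\to s$, so $y\in P$. As $x$ is a first symbol, $y\to x$.

Both cases contradict $y\not\to x$. □

## 5. FROM SOA TO SORE

The four rules are as follows. Where labels are combined, a node stands for its label.

1. **DISJUNCTION.** *Precondition:* $W$ is a set of at least two inner nodes, all with the same predecessors outside $W$ and the same successors outside $W$ in $G^*$. Moreover, (i) $G$ has no edge with both ends in $W$, or (ii) $W\times W\subseteq E^*$.
*Action:* Replace $W$ by a node $z$ labeled with the sum of its members. Edges between $W$ and other nodes are redirected to $z$. In case (ii), give $z$ a loop. If both cases hold, either may be used.

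2. **CONCATENATION.** *Precondition:* $r_1,\dots,r_k$ are distinct inner nodes, $k\ge2$. For each $i<k$, the edge $(r_i,r_{i+1})$ is the only edge of $G$ leaving $r_i$ and the only one entering $r_{i+1}$.
*Action:* Replace these nodes by a node $z$ labeled $r_1\cdots r_k$. It inherits the edges entering $r_1$ and those leaving $r_k$. An edge $(r_k,r_1)$ becomes a loop.

3. **SELF-LOOP.** *Precondition:* $G$ has a loop at $r$.
*Action:* Remove the loop and change the label to $r^+$.

4. **OPTIONAL.** *Precondition:* The inner node $r$ is skippable, no nullable node other than $r$ lies in $\mathrm{Pred}(r)\cap\mathrm{Succ}(r)$, and the action changes $G$.
*Action:* Change the label to $r?$, unless $r$ is already nullable. Remove all edges from $\mathrm{Pred}(r)\setminus\{r\}$ to $\mathrm{Succ}(r)\setminus\{r\}$.

We call applications of the first two rules **merges**. In [1], chains are taken to be maximal; our proof covers maximal and non-maximal chains alike. Apart from this, the rules differ from the printed ones in four places.

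- **DISJUNCTION compares neighbors outside $W$.** The printed rule compares entire predecessor and successor sets, and notes (i) or (ii) as a consequence. It never merges the two nodes in the SOA for $a^++b$, because the first is its own predecessor but not a predecessor of the second. Every step allowed by the printed rule is still allowed.
- **OPTIONAL spares the edges leaving $r$.** The printed rule excludes $r$ only from the successors. On the SOA for $a^*$, it removes both edges into the sink.
- **OPTIONAL is barred if another nullable node is both predecessor and successor.** Otherwise, on the SOA for $(a+b)^*$, applying it to $a$ and then to $b$ removes all edges leaving the source.
- **OPTIONAL must make a change.** Otherwise it produces $a?$, $a??$, and so on forever.

We also remove useless states, which would otherwise obstruct the rules. The automata inferred from samples in [1] have none.

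---

**Algorithm 1** REWRITE

**Input:** an SOA $A$
**Output:** a SORE equivalent to $A$, or failure

1. let $G$ be $A$ without the inner nodes that lie on no path from source to sink
2. **while** some rule applies to $G$ **do** apply any applicable rule
3. **if** $G$ is final **then** return the label of its inner node **else** fail

---

**PROPOSITION 3.** *Each rule turns a trim GFA $G$ into a trim GFA $G'$ with $L(G')=L(G)$. SELF-LOOP and OPTIONAL leave $E^*$ unchanged.*

PROOF. CONCATENATION preserves the language, since a path from source to sink can only traverse the chain as a whole.

For DISJUNCTION, collapsing $W$ maps paths of $G$ to paths of $G'$, so $L(G)\subseteq L(G')$. Conversely, take a path of $G'$ accepting some word. Replace each visit to $z$ by a member of $W$ whose label accepts the factor read there. By the precondition, the result is a path of $G^*$. Hence $L(G')\subseteq L(G^*)=L(G)$.

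SELF-LOOP clearly preserves the language. The deleted loop stays in $E^*$ because $r$ becomes iterated, and no other closure edge needs it.

OPTIONAL creates no new closure edge, since $r$ was already skippable. To see that it loses none, it suffices to consider a removed edge $(p,s)$. Take a shortest $\varepsilon$-path from $p$ to $r$ in $G$. Its intermediate nodes are nullable predecessors of $r$ other than $r$, so they are not successors of $r$. Thus no edge of this path is removed. Symmetrically, an $\varepsilon$-path from $r$ to $s$ survives. As $r$ is nullable in $G'$, we still have $p\Rightarrow s$. So the two closures differ at most in the label $r?$. This does not affect their language, because $r$ is skippable.

Finally, merges preserve trimness because they map paths to paths. The other two rules preserve it because $G$ and $G^*$ have the same reachability between distinct nodes. □

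**THEOREM 1.** *Let $A$ be an SOA with $n$ states. Whatever the order in which the above rules are applied, Algorithm 1 returns a SORE equivalent to $A$ if one exists, and fails otherwise. It runs in time $O(n^4)$.*

PROOF. **Running time.** Each merge reduces the number of nodes, so the merges cut a run into at most $n$ phases. Within a phase, $E^*$ is constant, no edge is added, and nullable nodes stay nullable. Hence, once SELF-LOOP or OPTIONAL has been applied to a node, or found not to apply, it is inapplicable there for the rest of the phase. A phase thus has $O(n)$ steps and needs $O(n)$ tests of these two rules. Each such test or application takes time $O(n^2)$.

To detect merges it suffices to inspect pairs. This is clear for CONCATENATION. For DISJUNCTION, note that in case (i) an $\varepsilon$-path between two members of $W$ passes through a nullable node outside $W$, which forces (ii). So either (ii) holds or no closure edge joins distinct members. Either way, any two members satisfy the precondition.

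At the start of a phase we compute $E^*$ by Warshall's algorithm, using only nullable nodes as pivots. We also record which pairs have the same outside neighbors. Both take time $O(n^3)$. After that, all mergeable pairs can be listed in time $O(n^2)$ at each step. Growing a pair into a larger set, if desired, and merging it takes time $O(n^3)$, once per phase. Altogether a phase costs $O(n^3)$ and the run costs $O(n^4)$.

**Soundness.** No rule duplicates a symbol, so all labels are SOREs. By Proposition 3, a returned label defines $L(A)$.

**Completeness.** If $A$ has an equivalent SORE, then $G$ is good after Line 1. As the run terminates, it suffices to prove the following two claims.

**CLAIM 1.** *If $G$ is good and no rule applies, then $G$ is final.*

Since SELF-LOOP does not apply, $G$ has no loops. We first show:

(†) *If $r$ is skippable, then $G$ has no edge from $\mathrm{Pred}(r)\setminus\{r\}$ to $\mathrm{Succ}(r)\setminus\{r\}$.*

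If there were such an edge, OPTIONAL would apply, unless $r\Rightarrow m\Rightarrow r$ for a nullable $m\ne r$. In that case both $r$ and $m$ are skippable. They therefore have the same predecessors and the same successors, and these include $r$ and $m$. Then DISJUNCTION applies to $\{r,m\}$, a contradiction.

Let $e$ be a SORE for $K(G)$. If there is only one inner node $r$, trimness provides the edges $(s_{\rm in},r)$ and $(r,s_{\rm out})$. An edge $(s_{\rm in},s_{\rm out})$ would make $r$ skippable and violate (†). So $G$ is final.

Otherwise, let $f$ be a smallest subexpression of $e$ with more than one symbol. Then $f$ is $x'+y'$ or $x'y'$, where $x'$ contains only the symbol $x$ and $y'$ only the symbol $y$.

*Case $f=x'+y'$.* Here $\mathrm{first}(f)=\mathrm{last}(f)=\{x,y\}$. By Proposition 1(a), $x$ and $y$ have the same outside neighbors. By Proposition 1(b), either no closure edge joins $x$ and $y$, or $\{x,y\}^2\subseteq E^*$. As $G$ has no loops, DISJUNCTION applies, a contradiction.

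*Case $f=x'y'$.* Here $x\Rightarrow y$. Suppose that $G$ has an edge $(x,s)$ with $s\ne y$. It is not a loop, so Proposition 1(a) gives $x\in\mathrm{last}(f)$. Since $y\in\mathrm{last}(f)$, it also gives $y\Rightarrow s$. From $x\in\mathrm{last}(f)$ we get $\varepsilon\in L(y')$. Erasing all occurrences of $y$ therefore maps $K(G)$ into itself. As $G$ is trim, $y$ is skippable, and the edge $(x,s)$ violates (†).

By trimness some edge leaves $x$, so $(x,y)$ is the only one. Symmetrically, it is the only edge entering $y$. Thus CONCATENATION applies, a contradiction. This proves Claim 1.

**CLAIM 2.** *Each rule turns a good GFA $G$ into a good GFA $G'$.*

SELF-LOOP and OPTIONAL preserve $E^*$ and hence $K(G)$. So suppose that a set $W$ is merged into $z$. A chain can be merged two nodes at a time, so for CONCATENATION we assume $|W|=2$.

Whether the merge applies, and whether $G$ and $G'$ are good, depends on the labels of $G$ only through which nodes are nullable and which are iterated. We may therefore assume $G=\hat G$.

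Choose $x\in W$ such that $x$ is nullable if and only if $z$ is. This is possible because a sum is nullable when some member is, and a product when all members are.

*Step 1: We may assume that $x$ is not iterated, or that $z\Rightarrow z$ in $G'$.*

Suppose that $x$ is iterated and $z\not\Rightarrow z$. Pick $y\in W\setminus\{x\}$. For CONCATENATION, assume that the chain is $x,y$; the other order is symmetric under reversing all edges and words.

An $\varepsilon$-path of $G$ between nodes of $W$ splits into pieces without intermediate nodes in $W$. Each piece yields an $\varepsilon$-path from $z$ to $z$ in $G'$, unless it is the chain edge $(x,y)$ of a concatenation. So that edge is the only possible $\varepsilon$-path between nodes of $W$. Consequently:

- $y\not\Rightarrow x$.
- If $x\Rightarrow s$ and $s\notin\{x,y\}$, then $s\notin W$ and $y\Rightarrow s$. For DISJUNCTION the latter is the precondition. For CONCATENATION, every path leaving $x$ goes to $y$ first.
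- $x\Rightarrow x$ holds only because $x$ is iterated.

Now delete the $^+$ from the label of $x$. By the third point, this removes exactly $(x,x)$ from the closure, and hence exactly the words containing $xx$ from $K(G)$. By the first two points and Proposition 2, the new GFA is good. The same merge applies to it: a disjunction must have been of type (i), as $z$ has no loop. The result has the same closure edges as $G'$. So we may replace $G$ by the new GFA.

*Step 2: Substitution.*

By (1) and Proposition 3, $L(G')=L(G)=K(G)$, which is defined by a SORE. For the symbols in $W\setminus\{x\}$, substitute $\emptyset$ in the case of DISJUNCTION and $\varepsilon$ in the case of CONCATENATION. Then rename $x$ to $z$.

In $G'$ this affects only the label of $z$, which becomes equivalent to the former label of $x$, renamed. Indeed, each other factor of a product becomes $\varepsilon$. Each other summand of a sum becomes $\emptyset$ or $\varepsilon$, and it becomes $\varepsilon$ only if $z$, and hence $x$, is nullable.

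The resulting GFA is thus the skeleton of $G'$, except that $z$ is iterated if $x$ was. By Step 1, this exception adds no closure edge. By (1), the substituted language is $K(G')$.

Apply the same substitution to a SORE for $L(G')$. Eliminate the constants by
$$\emptyset+r=r,\quad \varepsilon+r=r?,\quad \emptyset r=\emptyset,\quad \varepsilon r=r,\quad \emptyset^+=\emptyset,\quad \varepsilon^+=\varepsilon?=\emptyset?=\varepsilon$$
and their mirror images. No symbol is duplicated, so the result is $\emptyset$, $\varepsilon$ or a SORE. Since $G'$ is trim, $K(G')$ contains a nonempty word, and the result is a SORE. So $G'$ is good.

This proves Claim 2 and completes the proof of the theorem. □

## 6. DISCUSSION

We have proved the main theorem of [1] for the amended rules; the examples in Section 5 show that it is false for the rules read literally. The order of rule applications may affect which expression is returned, but not whether one is found. The reason is that each step preserves SORE-definability of the node language. Up to one loop, a merge is just a substitution, and Proposition 2 removes that loop.
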